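\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage}

\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\id{{\rm I}}
\def\sT{{\sf T}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\reals{{\mathbb R}}
\def\normal{{\sf N}}
\def\ind{{\mathbb I}}
\def\de{{\rm d}}
\def\betamin{\beta_{\rm min}}
\def\sQ{{\sf Q}}
\def\hsQ{\widehat{\sf Q}}
\def\ba{{\mathbf a}}
\def\bb{{\mathbf b}}
\def\be{{\mathbf e}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\bx{{\mathbf x}}
\def\by{{\mathbf y}}
\def\bz{{\mathbf z}}
\def\btx{\tilde{\mathbf x}}
\def\hbv{\widehat{\mathbf v}}
\def\bA{{\mathbf A}}
\def\bB{{\mathbf B}}
\def\bD{{\mathbf D}}
\def\bH{{\mathbf H}}
\def\bM{{\mathbf M}}
\def\bW{{\mathbf W}}
\def\bX{{\mathbf X}}
\def\bY{{\mathbf Y}}
\def\bSigma{{\mathbf \Sigma}}
\def\bDelta{{\mathbf \Delta}}
\def\hbSigma{\widehat{\mathbf \Sigma}}
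\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{Covariance Thresholding via Gaussian Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse principal component analysis asks for the leading eigenvectors of a $p\times p$ covariance matrix, given $n$ samples and the promise that these eigenvectors involve only $s_0$ coordinates. Deshpande and Montanari proved that, in the spiked model, soft thresholding the sample covariance gives an operator norm error of order $s_0\sqrt{\log(p/s_0^2)/n}$. As a consequence, it recovers supports of size proportional to $\sqrt n$ when $p$ and $n$ are comparable.

We give a short, self-contained proof of their theorem, for every rank and signal strength and over the same range of $(n,p,s_0)$. The Maurey--Pisier interpolation, applied to the thresholded matrix as a whole, compares its fluctuations with those of a sparse matrix with independent Gaussian entries. It then remains to count the entries of each row that survive thresholding. The argument needs no $\eps$-nets, no concentration inequality for non-Lipschitz functions, and no splitting into signal and noise blocks. We also derive their guarantees for the principal components and for support recovery, the latter with one hypothesis fewer.
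\end{abstract}

\section{Introduction}

The spiked covariance model of \cite{JL09} describes independent observations $\bx_1,\bx_2,\ldots\in\reals^p$ by
\begin{align}
\bx_i=\sum_{q=1}^r\sqrt{\beta_q}\,u_{q,i}\,\bv_q+\bz_i\, .\label{eq:model}
\end{align}
The spikes $\bv_1,\dots,\bv_r$ are unknown orthonormal vectors, the numbers $\beta_q>0$ are their strengths, and the variables $u_{q,i}\sim\normal(0,1)$, $\bz_i\sim\normal(0,\id_p)$ are all independent. We denote by $\sQ$ the union of the supports of the spikes, and set $s_0=|\sQ|$. In this introduction the reader may think of a single spike of fixed strength, with non-zero entries $\pm1/\sqrt{s_0}$, and of $p$ comparable to $n$.

Ordinary PCA is inconsistent in this regime \cite{JL09}. Selecting the coordinates of largest sample variance finds $\sQ$ for $s_0$ up to order $\sqrt{n/\log p}$, while exhaustive search works up to order $n/\log p$ \cite{AW09}. A reduction from planted clique suggests that efficient methods cannot go much beyond $\sqrt n$ \cite{BR13}. To reach $\sqrt n$, Krauthgamer, Nadler and Vilenchik \cite{KNV15} proposed to threshold every entry of the sample covariance at a level of order $1/\sqrt n$ before computing eigenvectors. Deshpande and Montanari \cite{DM16} proved that this works with soft thresholding. Comparable and stronger guarantees have since been obtained for other algorithms \cite{dKNS20,Nov23}.

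The difficulty is that such a low threshold leaves a constant fraction of the noise entries in place. One has to bound the norm of a matrix whose entries are dependent and nonlinear in the data, and the bound cannot lose any factor that grows with $p$. This task takes up most of the proof in \cite{DM16}. It would be easy if the entries were independent, which leads to the following question:
\begin{quote}
\emph{Can the thresholded sample covariance be compared directly with a matrix that has independent entries?}
\end{quote}
We show that it can. The proof has three steps, each a few lines long.
\begin{enumerate}
\item Interpolate between the data and an independent copy. This replaces thresholding by a zero--one mask, which multiplies a matrix that is Gaussian given the data.
\item Replace that Gaussian matrix by one with independent entries, using Jensen's inequality.
\item Bound the norm of the result by the square root of the number of ones per row of the mask, and estimate this number by a binomial variable.
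\end{enumerate}
None of the individual tools is new. The interpolation is due to Maurey and Pisier \cite{Pis86}, and \cite{DM16} already use it for scalar functions. The norm bound in the last step is due to Bandeira and van Handel \cite{BvH16}; we include the one-paragraph proof of the case we need. The contribution of this paper is the reduction formed by the first two steps, which to our knowledge has not been applied to this problem. Apart from elementary inequalities, we quote only the tail bounds for chi-squared variables and for the norm of a standard Gaussian matrix.

Section \ref{sec:results} recalls the algorithm and states the three main theorems of \cite{DM16} in the form we prove. Section \ref{sec:strategy} explains the idea and compares it with earlier arguments. Section \ref{sec:prelim} collects preliminaries, and Sections \ref{sec:proofest} and \ref{sec:proofsupp} contain the proofs.

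\section{Algorithm and main results}\label{sec:results}

Under the model \eqref{eq:model} we have $\bx_i\sim\normal(0,\id_p+\bSigma)$, where
\begin{align}
\bSigma\equiv\sum_{q=1}^r\beta_q\bv_q\bv_q^\sT\, .
\end{align}
The matrix $\bSigma$ vanishes outside $\sQ\times\sQ$, and its norm is $\beta\equiv\max_q\beta_q$. For $\tau\ge0$, we write
\begin{align}
\eta(z)\equiv\sgn(z)\Big(|z|-\frac{\tau}{\sqrt n}\Big)_+
\end{align}
for soft thresholding at level $\tau/\sqrt n$, and apply $\eta$ to matrices entry by entry. Algorithm \ref{alg:ct} is the procedure analyzed in \cite{DM16}. It spends $n$ samples on estimating the spikes and another $n$ on selecting coordinates.

\begin{algorithm}
\caption{Covariance Thresholding \cite{KNV15,DM16}}\label{alg:ct}
\begin{algorithmic}[1]
\State {\bf Input:} samples $\bx_1,\dots,\bx_{2n}$, rank $r$, thresholds $\tau,\rho\ge0$;
\State Set $\hbSigma=n^{-1}\sum_{i\le n}\bx_i\bx_i^\sT-\id_p$ and $\hbSigma'=n^{-1}\sum_{i>n}\bx_i\bx_i^\sT-\id_p$;
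\State Find unit eigenvectors $\hbv_1,\dots,\hbv_r$ for the $r$ largest eigenvalues of $\eta(\hbSigma)$, in decreasing order;
\State {\bf Output:} $\hsQ=\{i:\ \max_{q\le r}|(\hbSigma'\hbv_q)_i|\ge\rho\}$.
\end{algorithmic}
\end{algorithm}

Throughout, $p\ge3$, and $C$ is a numerical constant whose value may differ between occurrences.

\subsection{Estimating the population covariance}

The central result is an operator norm bound, from which the other two theorems follow.

\begin{theorem}\label{thm:est}
Assume $n\ge s_0^2\vee\log p$, and define
\begin{align}
\tau_*\equiv\begin{cases}
35\,(\beta\vee1)\sqrt{\log(p/s_0^2)}&\text{if } s_0^2\le p/e,\\
0&\text{otherwise.}
\end{cases}
\end{align}
Then, for each $\tau\ge\tau_*$, with probability at least $1-4/p$,
\begin{align}
\big\|\eta(\hbSigma)-\bSigma\big\|_{op}\le\big(2\tau+C(\beta\vee1)\big)\frac{s_0}{\sqrt n}\, .\label{eq:general}
\end{align}
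In particular, the choice $\tau=\tau_*$ gives
\begin{align}
\big\|\eta(\hbSigma)-\bSigma\big\|_{op}\le C\sqrt{\frac{s_0^2(\beta^2\vee1)}{n}\Big(\log\frac{p}{s_0^2}\vee1\Big)}\, .\label{eq:est}
\end{align}
\end{theorem}

Equation \eqref{eq:est} is \cite[Theorem 1]{DM16}. That theorem prescribes $\tau$ by a rule with three cases and two unspecified constants $C_1,C_2$. For $C_1=35$ and $C_2=1$ the rule returns our $\tau_*$.\footnote{The second case of the rule is printed with the condition $s_0\le p/e$. We read it as $s_0^2\le p/e$, as in the proof given there. Note that \eqref{eq:general} allows every $\tau\ge 0$ when $s_0^2>p/e$.} By \eqref{eq:general}, any larger constants work as well.

\subsection{Estimating the principal components}

Individual spikes can be estimated only if their strengths differ.
\begin{enumerate}
\item[{\sf A1}] We have $\beta_1>\dots>\beta_r>0$. We write $\betamin\equiv\min(\beta_1-\beta_2,\dots,\beta_{r-1}-\beta_r,\beta_r)$.
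\end{enumerate}
For unit vectors $\bx,\by$ we use the sign-invariant loss $L(\bx,\by)\equiv1-|\<\bx,\by\>|=\frac12\min_\pm\|\bx\pm\by\|^2$.

\begin{theorem}\label{thm:pc}
Assume {\sf A1}, $n\ge s_0^2\vee\log p$ and $s_0^2\le p/e$, and take $\tau=\tau_*$. With probability at least $1-4/p$,
\begin{align}
\max_{q\le r}L(\hbv_q,\bv_q)\le\frac{C}{\betamin^2}\,\frac{s_0^2(\beta^2\vee1)}{n}\log\frac{p}{s_0^2}\, .
\end{align}
\end{theorem}
\begin{proof}
This is the usual perturbation argument \cite{DK70}. Let $\bDelta=\eta(\hbSigma)-\bSigma$. By Weyl's inequality, the eigenvalue belonging to $\hbv_q$ is within $\|\bDelta\|_{op}$ of $\beta_q$. Hence $\|(\bSigma-\beta_q\id_p)\hbv_q\|\le2\|\bDelta\|_{op}$. On the orthogonal complement of $\bv_q$, all eigenvalues of $\bSigma-\beta_q\id_p$ have modulus at least $\betamin$. Therefore
\begin{align*}
L(\hbv_q,\bv_q)\le1-\<\hbv_q,\bv_q\>^2\le4\|\bDelta\|_{op}^2/\betamin^2\, ,
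\end{align*}
and \eqref{eq:est} finishes the proof.
\end{proof}

\subsection{Support recovery}

Exact recovery of $\sQ$ calls for a lower bound on the non-zero entries.
\begin{enumerate}
\item[{\sf A2}] For some $\theta>0$, every non-zero entry of every spike satisfies $|v_{q,i}|\ge\theta/\sqrt{s_0}$.
\end{enumerate}

\begin{theorem}\label{thm:supp}
There is a numerical constant $C_0$ with the following property. Assume {\sf A2} and the hypotheses of Theorem \ref{thm:pc}, and run Algorithm \ref{alg:ct} with $\tau=\tau_*$ and $\rho=\betamin\theta/(2\sqrt{s_0})$. If
\begin{align}
n\ge K_0\,r\,s_0^2\log\frac{p}{s_0^2}\, ,\qquad K_0\equiv\frac{C_0(\beta^2\vee1)}{\betamin^2(\theta^2\wedge1)}\, ,\label{eq:nsupp}
\end{align}
then $\hsQ=\sQ$ with probability at least $1-8/p$.
\end{theorem}

\begin{remark}
In \cite[Theorem 3]{DM16} it is also assumed that $|v_{q,i}/v_{q',i}|\le\gamma$ wherever two supports overlap, and $K_0$ depends on $\gamma$. Relaxing this hypothesis is mentioned there as a direction for future work. Theorem \ref{thm:supp} shows that it can be dropped.
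\end{remark}

\section{Intuition and proof strategy}\label{sec:strategy}

Let $\bX\in\reals^{n\times p}$ have rows $\bx_1,\dots,\bx_n$, so that $\hbSigma=\bX^\sT\bX/n-\id_p$. The entries that survive thresholding are recorded by the symmetric \emph{mask} $\bM=\bM(\bX)$, and we call its largest row sum the \emph{degree}:
\begin{align}
\bM_{ij}\equiv\ind\big(|\hbSigma_{ij}|>\tau/\sqrt n\big)\, ,\qquad d\equiv\max_i\sum_j\bM_{ij}\, .\label{eq:mask}
\end{align}
We split the error into bias and fluctuation:
\begin{align}
\eta(\hbSigma)-\bSigma=\big(\E\eta(\hbSigma)-\bSigma\big)+\big(\eta(\hbSigma)-\E\eta(\hbSigma)\big)\, .\label{eq:split}
\end{align}
By sign symmetry, the bias has norm at most $s_0\tau/\sqrt n$.

For the fluctuation, observe that the mask is also the entrywise derivative of $\eta$ at $\hbSigma$. Thus the derivative of $\bX\mapsto\eta(\hbSigma)$ in a direction $\bY$ is
\begin{align}
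\frac1n\,\bM\odot(\bX^\sT\bY+\bY^\sT\bX)\, ,\label{eq:derivative}
\end{align}
where $\odot$ is the entrywise product. The Maurey--Pisier argument bounds the moments of the fluctuation by those of \eqref{eq:derivative}, with $\bY$ an \emph{independent} copy of $\bX$. This removes the dependence between the mask and the noise it selects: given $\bX$, the mask is fixed and $\bX^\sT\bY$ is Gaussian. Enlarging the covariance of a centered Gaussian can only increase the expectation of a convex function. For bounded $\beta$, we may therefore pass to independent entries of size about $\|\bX\|_{op}$.

When $p$ is comparable to $n$, the resulting matrix has norm of order $\|\bX\|_{op}\sqrt d/n\approx\sqrt{d/n}$, and $d$ is at most of order $s_0+pe^{-c\tau^2}$. A threshold of order $\sqrt{\log(p/s_0^2)}$ brings $d$ down to order $s_0^2$. The fluctuation is then of order $s_0/\sqrt n$, and the bias determines the rate.

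The proof in \cite{DM16} cuts $\eta(\hbSigma)$ into signal, noise, cross and diagonal blocks. For the noise block, and again for the cross block, it takes a union bound over an $\eps$-net and treats the large and small coordinates of each test vector separately. The quadratic forms involved are not Lipschitz. This requires a dedicated concentration lemma, together with good events that control the gradient along an entire interpolation path. Fan and Montanari \cite[Theorem 1.6]{FM19} extend that method to more general kernels in the null model, using a multiscale net. In the argument below the norm is taken before the expectation, so no test vectors appear. Only the law of a single point of the path matters, so no good events along the path are needed either.

Two decoupling arguments are also close to ours. For a \emph{deterministic} mask, Levina and Vershynin \cite{LV12} reduce $\bM\odot(\hbSigma-\bSigma)$ to $\bM\odot(\bX^\sT\bY)/n$ and continue with a covering argument. Our first step is an analogue of their reduction for a mask chosen by the data. Kaushik, Romberg and Muthukumar \cite{KRM25} give a simple bound for general kernel matrices by decoupling and the non-commutative Khintchine inequality. Their bound carries logarithmic factors in the dimension, which Theorem \ref{thm:est} cannot afford.

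\section{Proof preliminaries}\label{sec:prelim}

\subsection{Notation}

We set $\kappa\equiv1+\beta=\|\id_p+\bSigma\|_{op}$, so that $\kappa\le2(\beta\vee1)$. The columns of $\bX$ are $\btx_1,\dots,\btx_p\in\reals^n$. For $j\notin\sQ$, the column $\btx_j$ has law $\normal(0,\id_n)$ and is independent of all the other columns.

A \emph{standard Gaussian matrix} has i.i.d.\ $\normal(0,1)$ entries. We write $\<\bA,\bB\>=\Tr(\bA^\sT\bB)$ and $\|\bA\|_F^2=\<\bA,\bA\>$. For a random variable $\xi$ and a random matrix $\bA$, we let $\|\xi\|_{L^k}=(\E|\xi|^k)^{1/k}$ and $\|\bA\|_{L^k}=(\E\|\bA\|_{op}^k)^{1/k}$.

\subsection{Preliminary facts}

We quote two standard bounds, both valid for all $t\ge0$. First, an $m\times m'$ standard Gaussian matrix satisfies $\P\{\|\bW\|_{op}\ge\sqrt m+\sqrt{m'}+t\}\le e^{-t^2/2}$ \cite[Theorem II.13]{DS01}. Integrating this tail gives, for $k\ge1$,
\begin{align}
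\|\bW\|_{L^k}\le C\sqrt{m+m'+k}\, .\label{eq:gauss}
\end{align}
Second, a chi-squared variable with $n$ degrees of freedom satisfies \cite[Lemma 1]{LM00}
\begin{align}
\P\{\chi_n^2\ge n+2\sqrt{nt}+2t\}\le e^{-t}\, ,\qquad\P\{\chi_n^2\le n-2\sqrt{nt}\}\le e^{-t}\, .\label{eq:chi}
\end{align}

\begin{lemma}\label{lem:entry}
If $n\ge\log p$ and $\ba,\bb\in\reals^p$ are fixed unit vectors, then with probability at least $1-4p^{-3}$,
\begin{align*}
|\<\ba,(\hbSigma-\bSigma)\bb\>|\le10\kappa\sqrt{(\log p)/n}\, .
\end{align*}
\end{lemma}
\begin{proof}
Put $\bD=\hbSigma-\bSigma$ and $\bu_\pm=(\ba\pm\bb)/2$. Then $\<\ba,\bD\bb\>=\<\bu_+,\bD\bu_+\>-\<\bu_-,\bD\bu_-\>$. The two terms are distributed as $\sigma_\pm^2(\chi_n^2/n-1)$, where $\sigma_\pm^2=\<\bu_\pm,(\id_p+\bSigma)\bu_\pm\>$ and $\sigma_+^2+\sigma_-^2\le\kappa$. Apply \eqref{eq:chi} to each with $t=3\log p$, and use $2\sqrt3+6<10$.
\end{proof}

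The next lemma and its proof are the zero--one case of the comparison argument of Bandeira and van Handel \cite[Proposition 2.1]{BvH16}.

\begin{lemma}\label{lem:mask}
Let $\bM\in\{0,1\}^{p\times p}$ be a fixed symmetric matrix with at most $d$ ones in each row, and let $\bW$ be a $p\times p$ standard Gaussian matrix. For every even integer $k\ge\log p$,
\begin{align*}
\|\bM\odot(\bW+\bW^\sT)\|_{L^k}\le C\sqrt{d+k}\, .
\end{align*}
\end{lemma}
\begin{proof}
Let $\bA_m$ denote the sum of an $m\times m$ standard Gaussian matrix and its transpose, and put $N=d+k$. Expand $\E\Tr[(\bM\odot\bA_p)^k]$ and $\E\Tr[\bA_N^k]$ as sums over closed walks $i_1,\dots,i_k,i_{k+1}=i_1$. In the first sum only walks along edges of $\bM$ appear. Each walk contributes $\E\prod_{t\le k}\bA_{i_ti_{t+1}}$. This number is non-negative and depends only on the \emph{shape} of the walk, that is, on which of its indices coincide.

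Fix a shape with $v\le k$ distinct vertices. It occurs at most $p\,d^{v-1}$ times in the first sum, because each new vertex after the first is a neighbor of its predecessor. It occurs $N(N-1)\cdots(N-v+1)\ge Nd^{v-1}$ times in the second sum. Since $k$ is even,
\begin{align*}
\E\|\bM\odot\bA_p\|_{op}^k\le\E\Tr[(\bM\odot\bA_p)^k]\le\frac pN\,\E\Tr[\bA_N^k]\le p\,\E\|\bA_N\|_{op}^k\, .
\end{align*}
Take $k$-th roots, and use $p^{1/k}\le e$ and \eqref{eq:gauss}.
\end{proof}

\section{Proof of Theorem \ref{thm:est}}\label{sec:proofest}

The theorem follows from three propositions, which hold for all $n$ and all $\tau\ge0$. The first bounds the fluctuation in terms of the degree $d$ defined in \eqref{eq:mask}. The second bounds the degree, and the third bounds the bias.

\begin{proposition}\label{prop:fluct}
For every even integer $k\ge\log p$,
\begin{align*}
\big\|\eta(\hbSigma)-\E\eta(\hbSigma)\big\|_{L^k}^2\le C\kappa^2\,\frac{n+p+k}{n^2}\,\big(\|d\|_{L^k}+k\big)\, .
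\end{align*}
\end{proposition}

\begin{proposition}\label{prop:degree}
For every $k\ge\log p$,
\begin{align*}
\|d\|_{L^k}\le C\big(s_0+k+p\,e^{-\tau^2/(8\kappa)}+p\,e^{-n/(2k)}\big)\, .
\end{align*}
\end{proposition}

\begin{proposition}\label{prop:bias}
We have $\|\E\eta(\hbSigma)-\bSigma\|_{op}\le s_0\tau/\sqrt n$.
\end{proposition}

They are proved in Sections \ref{sec:fluct}, \ref{sec:degree} and \ref{sec:bias}.

\begin{proof}[Proof of Theorem \ref{thm:est}]
Write $R=p/s_0^2$.

\emph{Case 1: $p\le es_0^3$.} Take $k=2\lceil\log p\rceil$. Since $\log p\le1+3\log s_0\le3s_0$, we have $k\le6s_0$. Together with $n\ge s_0^2$, this gives
\begin{align*}
\frac{n+p+k}{n}\le7+R\, ,\qquad p\,e^{-n/(2k)}\le es_0^3\,e^{-s_0/12}\le C\, .
\end{align*}
Propositions \ref{prop:fluct} and \ref{prop:degree} therefore yield
\begin{align}
\big\|\eta(\hbSigma)-\E\eta(\hbSigma)\big\|_{L^k}^2\le\frac{C\kappa^2s_0^2}{n}\Big(\frac{1+R}{s_0}+(1+R)R\,e^{-\tau^2/(8\kappa)}\Big)\, .\label{eq:combine}
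\end{align}
Both terms in parentheses are bounded by numerical constants. For the first, use $R\le es_0$. For the second there is nothing to prove if $R<e$. If $R\ge e$, then $\tau^2\ge\tau_*^2\ge16\kappa\log R$, so the exponential is at most $R^{-2}$.

By Markov's inequality, the norm of the fluctuation exceeds $e$ times its $L^k$ norm with probability at most $e^{-k}\le p^{-2}$. Outside this event it is at most $C\kappa s_0/\sqrt n$. Now \eqref{eq:general} follows from \eqref{eq:split} and Proposition \ref{prop:bias}.

\emph{Case 2: $p>es_0^3$.} Here the threshold removes all the noise, and the classical argument of \cite{BL08} applies. We have $R>e$ and $\log R\ge\frac13\log p$. As $35>20\sqrt3$, it follows that $\tau\ge10\kappa\sqrt{\log p}$. By Lemma \ref{lem:entry} and a union bound, with probability at least $1-4/p$ all entries of $\hbSigma-\bSigma$ have modulus at most $\tau/\sqrt n$. On this event $\eta(\hbSigma)-\bSigma$ vanishes outside $\sQ\times\sQ$, and its entries have modulus at most $2\tau/\sqrt n$. Its norm is thus at most $2\tau s_0/\sqrt n$.
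\end{proof}

\subsection{Proof of Proposition \ref{prop:fluct}}\label{sec:fluct}

Write $F(\bX)=\eta(\bX^\sT\bX/n-\id_p)$, and let $\bY$ be an independent copy of $\bX$. Following Maurey and Pisier \cite{Pis86}, set
\begin{align*}
\bX_t=\bX\sin t+\bY\cos t\, ,\qquad\bY_t=\frac{\de\bX_t}{\de t}=\bX\cos t-\bY\sin t\, .
\end{align*}
Since $\bX$ is a centered Gaussian matrix, $(\bX_t,\bY_t)$ has the same law as $(\bX,\bY)$ for each $t$. Every entry of $\bX_t^\sT\bX_t/n-\id_p$ is a trigonometric polynomial in $t$, so it is either constant or equal to $\pm\tau/\sqrt n$ at only finitely many $t\in[0,\pi/2]$. The chain rule therefore gives
\begin{align*}
F(\bX)-F(\bY)=\frac1n\int_0^{\pi/2}\bM(\bX_t)\odot\big(\bX_t^\sT\bY_t+\bY_t^\sT\bX_t\big)\,\de t\, .
\end{align*}
Put $\bH=\bX^\sT\bY$ and $\bM=\bM(\bX)$. Jensen's inequality in $\bY$, followed by Minkowski's inequality, shows that
\begin{align}
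\|F(\bX)-\E F(\bX)\|_{L^k}\le\|F(\bX)-F(\bY)\|_{L^k}\le\frac{\pi}{2n}\big\|\bM\odot(\bH+\bH^\sT)\big\|_{L^k}\, .\label{eq:pisier}
\end{align}

Now condition on $\bX$. This fixes $\bM$, $d$ and $\sigma\equiv\sqrt\kappa\,\|\bX\|_{op}$, and makes $\bH$ a centered Gaussian matrix. The rows of $\bY$ are independent with covariance at most $\kappa\id_p$. Hence, for every $\bA\in\reals^{p\times p}$,
\begin{align*}
\Var\big(\<\bA,\bH\>\,\big|\,\bX\big)=\Var\big(\<\bX\bA,\bY\>\,\big|\,\bX\big)\le\kappa\|\bX\bA\|_F^2\le\sigma^2\|\bA\|_F^2\, .
\end{align*}
In other words, the covariance of $\bH$, viewed as a vector in $\reals^{p^2}$, is at most $\sigma^2$ times the identity. We can thus add to $\bH$ a conditionally independent centered Gaussian matrix so that the sum is distributed as $\sigma\bW$, with $\bW$ standard Gaussian. The function $\bH\mapsto\|\bM\odot(\bH+\bH^\sT)\|_{op}^k$ is convex, so Jensen's inequality and Lemma \ref{lem:mask} give
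\begin{align}
\E\big\{\|\bM\odot(\bH+\bH^\sT)\|_{op}^k\,\big|\,\bX\big\}\le\sigma^k\,\E\big\{\|\bM\odot(\bW+\bW^\sT)\|_{op}^k\,\big|\,\bX\big\}\le\big(C\sigma\sqrt{d+k}\big)^k\, .\label{eq:compare}
\end{align}

Finally, average over $\bX$ and apply the Cauchy--Schwarz inequality:
\begin{align*}
\big\|\bM\odot(\bH+\bH^\sT)\big\|_{L^k}^2\le C\kappa\,\|\bX\|_{L^{2k}}^2\,\big(\|d\|_{L^k}+k\big)\, .
\end{align*}
The matrix $\bX$ is a standard Gaussian matrix multiplied by $(\id_p+\bSigma)^{1/2}$, so $\|\bX\|_{L^{2k}}^2\le C\kappa(n+p+k)$ by \eqref{eq:gauss}. Substituting into \eqref{eq:pisier} proves the proposition.\qed

\subsection{Proof of Proposition \ref{prop:degree}}\label{sec:degree}

Fix a row $i$ of the mask. Its sum $d_i$ is at most $s_0+1+B$, where $B=\sum_{j\notin\sQ\cup\{i\}}\bM_{ij}$. Given $\btx_i$, the inner products $\<\btx_i,\btx_j\>$ with $j\notin\sQ\cup\{i\}$ are i.i.d.\ $\normal(0,\|\btx_i\|^2)$. So $B$ is conditionally binomial, with at most $p$ trials and success probability
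\begin{align*}
\delta\le\exp\Big(-\frac{\tau^2n}{2\|\btx_i\|^2}\Big)\le e^{-\tau^2/(8\kappa)}+\ind\big(\|\btx_i\|^2>4\kappa n\big)\, .
\end{align*}
The entries of $\btx_i$ are i.i.d.\ centered Gaussians of variance at most $\kappa$. By \eqref{eq:chi} with $t=n/2$, the last event has probability at most $e^{-n/2}$. Thus $\|\delta\|_{L^k}\le e^{-\tau^2/(8\kappa)}+e^{-n/(2k)}$.

Next, $\E\{e^B\,|\,\btx_i\}\le(1+(e-1)\delta)^p\le e^{2p\delta}$. Since $(x_+)^k\le k^ke^x$ for all real $x$, we get $\|(B-2p\delta)_+\|_{L^k}\le k$, and so
\begin{align*}
\|d_i\|_{L^k}\le s_0+1+k+2p\,\|\delta\|_{L^k}\, .
\end{align*}
The proposition follows because $\|d\|_{L^k}\le p^{1/k}\max_i\|d_i\|_{L^k}$ and $p^{1/k}\le e$.\qed

\subsection{Proof of Proposition \ref{prop:bias}}\label{sec:bias}

Since $\E\hbSigma=\bSigma$ and $|\eta(z)-z|\le\tau/\sqrt n$, all entries of the symmetric matrix $\bB=\E\eta(\hbSigma)-\bSigma$ have modulus at most $\tau/\sqrt n$. Suppose that $j\notin\sQ$ and $i\ne j$. Changing the sign of $\btx_j$ preserves the law of $\bX$ and changes the sign of $\eta(\hbSigma_{ij})$, so $\bB_{ij}=0$. Hence $\bB$ is supported on $\sQ\times\sQ$ and the diagonal, and has at most $s_0$ non-zero entries in each row. The norm of a symmetric matrix is at most its largest absolute row sum, which here is at most $s_0\tau/\sqrt n$.\qed

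\section{Proof of Theorem \ref{thm:supp}}\label{sec:proofsupp}

As in \cite{DM16}, we combine Theorem \ref{thm:pc} with the independence of the two halves of the sample. The output does not depend on the signs of the $\hbv_q$, so we may assume $\<\hbv_q,\bv_q\>\ge0$. If $C_0$ is large enough, Theorem \ref{thm:pc} and \eqref{eq:nsupp} give, with probability at least $1-4/p$,
\begin{align}
\max_{q\le r}\|\hbv_q-\bv_q\|\le\frac1{4\sqrt r}\, .\label{eq:close}
\end{align}
Condition on the first half of the sample, and apply Lemma \ref{lem:entry} to $\hbSigma'$ and each of the $pr\le p^2$ pairs $(\be_i,\hbv_q)$, where $\be_i$ is the $i$-th coordinate vector. With probability at least $1-4/p$,
\begin{align}
\max_{i,q}\big|(\hbSigma'\hbv_q)_i-(\bSigma\hbv_q)_i\big|\le10\kappa\sqrt{\frac{\log p}{n}}\le\frac\rho2\, .\label{eq:second}
\end{align}
The last inequality holds for $C_0$ large by \eqref{eq:nsupp}, because $\log p=\log(p/s_0^2)+2\log s_0\le2s_0\log(p/s_0^2)$ when $s_0^2\le p/e$. We show that \eqref{eq:close} and \eqref{eq:second} imply $\hsQ=\sQ$.

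If $i\notin\sQ$, then $(\bSigma\hbv_q)_i=0$ for every $q$, and \eqref{eq:second} gives $i\notin\hsQ$.

If $i\in\sQ$, choose the index $q$ that maximizes $\beta_q|v_{q,i}|$, and call the maximum $m$. By {\sf A1} and {\sf A2}, $m\ge\betamin\theta/\sqrt{s_0}=2\rho$. The vector $\bSigma\be_i=\sum_{q'}\beta_{q'}v_{q',i}\bv_{q'}$ has norm at most $m\sqrt r$, and $|\<\bSigma\be_i,\bv_q\>|=m$. By \eqref{eq:close},
\begin{align*}
|(\bSigma\hbv_q)_i|=|\<\bSigma\be_i,\hbv_q\>|\ge m-m\sqrt r\,\|\hbv_q-\bv_q\|\ge\frac{3m}4\ge\frac{3\rho}2\, .
\end{align*}
Now \eqref{eq:second} gives $|(\hbSigma'\hbv_q)_i|\ge\rho$, so $i\in\hsQ$.\qed

\end{document}
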